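# Optimal Coding Delay at Constant Coding Cost for Long Packets over Fixed Networks with Bernoulli Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much computation is needed to deliver $k$ packets with the least possible delay, without feedback, over a fixed acyclic network with independent Bernoulli losses of known parameters in $(0,1)$. The benchmark is the min-cut delay, which no scheme can beat even if it knows all losses in advance. Cost is the number of payload operations per message symbol; headers and message-independent computation are not counted. We prove three results. (i) For packets of length polynomial in $k$, a binary linear code of constant cost lets every node decode exactly at its min-cut delay with probability tending to one, and within $O(\log k)$ further slots except with any prescribed polynomially small probability. (ii) For one sink and packets of $O(\log k)$ bits, the same delays are attained with constant encoding cost and decoding cost $O(\log^2k)$. (iii) For long packets over a line network with at least two worst links, attaining the min-cut delay with a sufficiently small polynomial failure probability has optimal cost $\Theta(\log\log k)$. With a unique worst link, constant cost suffices.

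## I. Introduction

Random linear network codes (dense codes) achieve the capacity of lossy packet networks [2]. Haeupler, Kim and Médard [3] proved a sharper statement: over a field of polynomial size, each receiver decodes, with high probability, at the first moment allowed by the cuts of the realized traffic. We call this moment the *min-cut delay*. For a message of $k$ packets, however, a dense code spends order $k$ operations per packet.

Cheaper codes have come with weaker delay guarantees. On two identical links, the schemes of Pakzad, Fragouli and Shokrollahi [4] have either nearly linear total complexity and overhead of order $k$, or overhead close to $\sqrt k$ and at least quadratic total complexity. Chunked codes [5] code within chunks of size $\alpha$ and have cost $O(\alpha)$. Precoded and overlapped chunked codes [5], [6], batched sparse codes [7] and expander chunked codes [8] reach constant cost with a constant gap to capacity. Finite-memory dense codes [3], [9] reduce the work of the relays, but attain only the min-cut of the memory-limited network and keep dense decoding.

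Heidarzadeh and Banihashemi [1] studied the tradeoff between cost and delay over line networks with random losses. For a fixed line and polynomially small failure probability, they bounded the overhead of chunked codes by $O(k(\log k/\alpha)^{1/3})$. They found that probabilistic traffics permit a better tradeoff than arbitrary ones. They also treated identical links, which the analysis in [10] had excluded.

This leaves the question of the best tradeoff over probabilistic traffics among *all* codes. We show that for long packets the tradeoff almost disappears, and we identify what remains of it. For a fixed acyclic network with known success parameters in $(0,1)$, and with cost counted on payloads as in [1], [6], our contributions are the following.

- For packets of $k^{O(1)}$ bits, we construct codes that use $O(1)$ XORs per message bit, decoding included. With probability at least $1-k^{-\delta}$, for some $\delta>0$, all nodes decode exactly at their min-cut delays. For any prescribed $c$, they are at most $O(\log k)$ slots late with probability at least $1-k^{-c}$ (Theorem 1).
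- For such packets, cost $O(\log\log k)$ gives the exact min-cut delay with probability at least $1-k^{-c}$. Constant cost suffices if the bottleneck is unique (Theorem 1).
- For a single sink, the same delays and encoding costs are attained by scalar codes over a field of polynomial size, for every packet length, with decoding cost $O(\log^2k)$ (Theorem 2).
- On a line with at least two worst links and for $c$ large enough, both the $\log\log k$ and the $\log k$ above are optimal in order. The bound covers nonlinear codes, provided that the sequence of operations does not depend on the message (Theorem 3).

To our knowledge, no code of polylogarithmic cost was previously shown to attain the min-cut delay, even over two identical links.

The construction rests on two properties of random traffic. First, some optimal flow changes the backlog of each relay by only about $\sqrt m$ in any $m$ slots. A hierarchy of small, rarely rewritten buffers therefore loses nothing. Second, a relay must react promptly only at times when a nearly minimum cut passes it. These times depend on future and downstream losses, yet past upstream losses confine them to a vanishing fraction of the slots.

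Several tools are borrowed. Superconcentrators [11] were used to speed up network coding by Cheung, Lau and Leung [12]. Our buffers are a thinned form of the hierarchy in the oblivious simulation of Pippenger and Fischer [13]. Lemma 5 is a quantitative relative of the random-wall phenomenon of Mallein and Miłoś [14]. The decoders use zigzag decoding [15], the isolation lemma [16] and nested dissection [17]. The lower bound uses the information-transfer method [18].

## II. Network Model and Problem Setup

### A. Transmission and Loss Model

The network has a finite node set $V$, a source $s$ and a finite link set $E$. Each link has one tail and one or more heads, so broadcast links are allowed. The network is acyclic, and every node is reachable from $s$.

In each slot $t=1,2,\dots$, one packet is sent on each link. A head $w$ of link $e$ receives it with probability $p_{ew}\in(0,1)$, independently of all other receptions. These outcomes form the *traffic*. Packets arrive without delay, and within a slot the nodes act in topological order.

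The message consists of $k$ packets of $\ell$ symbols from a finite alphabet $\Sigma$, with $|\Sigma|\ge2$. Every transmitted packet has a payload of exactly $\ell$ symbols and a header that does not depend on the message. Our headers have $O(k)$ bits, as do those of a binary dense code.

### B. Assumptions

There is no feedback before decoding. All nodes know the network, its parameters and the random choices that define the code. These choices are independent of the traffic.

A node processes payloads by operations that take at most two stored symbols and return one symbol. Its sequence of operations may depend on the code and on what it knows of the traffic, but not on the message. The *cost* is the total number of operations divided by $k\ell$. Following [6], computation that does not involve payloads is excluded. For our codes it is polynomial in $k$.

### C. Problem Setup

The *coding delay* $D_d$ of a sink $d\ne s$ is the first slot at which it recovers the message, whatever the message is.

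For $S\subseteq V$, let $a_t(S)$ be the number of packets sent from $S$ in slot $t$ and received by some node outside $S$. Put $\rho(S)=\mathbb E\,a_t(S)$. A set is *separating* if it contains $s$ but not $d$. Let $\rho_d$ be the least value of $\rho$ on separating sets, and call a minimizer a *bottleneck*.

A *cut* of an interval of slots is a nondecreasing sequence $(S_t)$ of separating sets. Its *value* is $\sum_t a_t(S_t)$. Let $M_d(T)$ be the least value of a cut of $(0,T]$. The min-cut delay is
$$T_d^*=\min\{T: M_d(T)\ge k\}.$$

**Lemma 1.** *Fix the code, the traffic and a cut of $(t_0,T]$. The packets counted in its value, together with those received up to slot $t_0$ by the nodes outside $S_{t_0+1}$, determine all that $d$ receives up to slot $T$. In particular, $D_d\ge T_d^*$.*

*Proof.* Use induction on $t$ and, within a slot, on the topological order. A packet that reaches a node outside $S_t$ in slot $t$ is either counted, or sent by another node outside $S_t$, whose receptions are already determined. For $t_0=0$, the sink therefore has at most $|\Sigma|^{\ell M_d(T)}$ possible observations. ∎

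This standard bound holds even if the whole traffic is announced in advance.

### D. Asymptotic Notations

We fix the network and a constant $c\ge1$, and take $k$ sufficiently large. Constants, written $C$ or hidden in asymptotic notation, may depend on the network and on $c$, but not on $k$ or $\ell$. Logarithms are binary. A *dyadic interval* is a set of integers $[u,u+m)$, where $m$ is a power of two that divides $u$.

## III. Delay-Optimal Codes over Acyclic Networks

Let $N$ be the least power of two with $N\ge 2k/\min_d\rho_d$, and let $b=\Theta(\log k)$ be a power of two. The traffic is *regular* if the following hold within $(0,N]$:

- For every $S\subseteq V$ and every interval $J$, we have $|\sum_{t\in J}a_t(S)-\rho(S)|J||\le\sqrt{b|J|}$.
- Every head of every link receives a packet from that link in any $b$ consecutive slots.

By Hoeffding's inequality and a union bound, we can choose $b$ so that regularity fails with probability at most $k^{-c-1}$. A nondecreasing sequence of sets takes at most $|V|+1$ values. Hence, for regular traffic and any such sequence,
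$$\Big|\sum_{t\in J}\big(a_t(S_t)-\rho(S_t)\big)\Big|\le C\sqrt{b|J|},\qquad\text{and so}\qquad T_d^*=\frac{k}{\rho_d}+O(\sqrt{bk}).\tag{1}$$

### A. The Codes

A *superconcentrator* of order $r$ is an acyclic graph with $r$ inputs and $r$ outputs in which any $j$ inputs are joined to any $j$ outputs by $j$ vertex-disjoint paths. Superconcentrators with $O(r)$ vertices and edges exist [11].

A code is an acyclic circuit built from superconcentrators, which we call *mixers*. Each vertex holds a packet, and $k$ of them hold the message. Every other vertex holds a linear combination of its in-neighbors, which is zero if it has none. The coefficients are chosen in Sections III-D and III-E.

The source has one mixer. Its inputs take the message, and its outputs are the packets to be sent in $(0,N]$.

The intervals $(jb,(j+1)b]$ are called *blocks*. Each node $v\neq s$ declares each block *fine* or *coarse* by the time the block starts. Its *active times* are the multiples of $b$ in $[0,N]$ and all slots of its fine blocks. For a given node, $t^-$ denotes its last active time not after $t$, and $t^+$ its first active time not before $t$.

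Node $v$ evaluates one mixer $z_v(u)$ at each active time $u$, between receiving and sending. The mixers are wired as follows, with a separate terminal for each connection.

- A packet received in slot $t$ feeds an input of $z_v(t^+)$.
- A packet sent in slot $t$ is an output of $z_v(t^-)$.
- For each dyadic interval $[u,u+m)$ with $m<N$ and with $u$ and $u+m$ active, a *buffer* of
$$\kappa(m)=\big\lceil K\min\{m,\sqrt{bm}\}\big\rceil$$
wires joins outputs of $z_v(u)$ to inputs of $z_v(u+m)$. Here $K$ is a large constant.

The buffers of length $m\ge b$ have $\sum_{m\ge b}(N/m)\kappa(m)=O(N)$ wires per node, the sum being over powers of two. Each fine block adds $O(b\log b)$ wires. If each node has at most $f$ slots in fine blocks, the number of vertices and edges is therefore
$$O(k+f\log b).\tag{2}$$

A header lists all reception outcomes and block types known to the sender. A receiver thus knows the whole part of the circuit that feeds its packets.

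### B. Flows through the Buffers

Fix a sink $d$, the traffic and any choice of block types. We first study the network with the given active times but unlimited memory. For this purpose, the active times of $s$ are the multiples of $b$.

Let $J=(t_0,t_1]$ with $b\mid t_0$, and let $x\in\mathbb R_{\ge0}^V$. A *flow* on $J$ from $x$ assigns a nonnegative amount to each successful reception in $J$, subject to two conditions:

- The amounts belonging to one packet sum to at most one.
- For every $v$ and $t\in J$, the amount sent by $v$ in $(t_0,t]$ is at most $x_v$ plus the amount it receives in $(t_0,t^-]$.

The *state* $x_v(t)\ge0$ is $x_v$ plus the amount received minus the amount sent, up to slot $t$. Write $x\to_Jx'$ if some flow ends in the state $x'$. Flows can be split and joined at multiples of $b$, since these times are active for all nodes. We call $T$ *feasible* if $k\mathbf 1_s\to_{(0,T]}k\mathbf 1_d$.

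These are ordinary flows in the following *trellis*. Each node has a chain of infinite-capacity edges through an initial vertex of time $t_0$, one vertex for each active time in $J$, and a final vertex. A packet sent in slot $t$ has its own vertex, entered by a unit edge from the sender's vertex of time $t^-$. Infinite-capacity edges lead from it to each receiver's vertex of time $t^+$, or to the final vertex if $t^+>t_1$.

For $S\subseteq S'$, let $\Gamma_J(S,S')$ be the least outgoing capacity of a vertex set whose initial vertices are those of $S$ and whose final vertices are those of $S'$. Write $x[S]=\sum_{v\in S}x_v$. For nonnegative $x,x'$ with equal sums, the max-flow min-cut theorem gives
$$x\to_Jx'\iff x[S]-x'[S']\le\Gamma_J(S,S')\ \text{ for all }S\subseteq S'\subseteq V.\tag{3}$$

A cut of $(0,T]$ is *connected* if each node of each $S_t$ is reachable from $s$ within $S_t$. A node *enters* at $t$ if it lies in $S_t\setminus S_{t-1}$, where $S_0=\{s\}$. Put $\beta=|V||E|b$.

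**Lemma 2.** *A time $T\le N$ is feasible if either*

*(a) $M_d(T)\ge k+\beta$; or*

*(b) $M_d(T)\ge k$ and, in every connected cut of $(0,T]$ of value less than $k+\beta$, nodes enter only at their own active times.*

*Proof.* Suppose that $T$ is not feasible. Some vertex set $U$ of capacity at most $k-1$ then contains the initial vertex of $s$ but not the final vertex of $d$. We may assume that all of $U$ is reachable within $U$ from the initial vertex of $s$, since deleting the other vertices does not increase the capacity.

Let $t_v$ be the first slot in which $v$ receives a packet whose vertex is in $U$, with $t_v=\infty$ if there is none. Then $t_d=\infty$. Put $S_t=\{s\}\cup\{v:t_v\le t\}$. By reachability, the sender of the packet that defines $t_v$ is in $S_{t_v}$. As the network is acyclic, $(S_t)$ is a connected cut.

A packet counted in $a_t(S_t)$ has its vertex outside $U$. If its sender is $w$, the sending vertex is in $U$ unless $w\ne s$ and $t_w\le t<t_w^+$. The value of the cut is therefore at most
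$$k-1+|E|\sum_{w:\,t_w\le T}(t_w^+-t_w)<k+\beta .$$
This contradicts (a). Under (b) the sum vanishes, which contradicts $M_d(T)\ge k$. ∎

We use Hoffman's bound [19] in the following form. For each real matrix $G$ there is a constant $C_G$ such that, whenever $P=\{z:Gz\le h\}$ is nonempty, every $y$ is within distance $C_G\|(Gy-h)^+\|_\infty$ of $P$. The constant does not depend on $h$.

**Lemma 3.** *If the traffic is regular and $T\in[b,N]$ is feasible, then some flow from $k\mathbf 1_s$ to $k\mathbf 1_d$ satisfies, for all $t,t'\in[0,T]$,*
$$\Big\|x(t)-x(t')-(t-t')\frac kT(\mathbf 1_d-\mathbf 1_s)\Big\|_\infty\le C\sqrt{b|t-t'|}.\tag{4}$$

*Proof.* Put $\rho(S,S')=\min\{\rho(R):S\subseteq R\subseteq S'\}$. We first show that, for $|J|\ge b$,
$$\big|\Gamma_J(S,S')-\rho(S,S')|J|\big|\le C\sqrt{b|J|}.\tag{5}$$

For the upper bound, take a minimizing $R$. Form a set from the initial vertices of $S$, the non-initial vertices of $R$, the final vertices of $S'$, and the vertices of packets with no receiver outside $R$. Its capacity is at most $\sum_{t\in J}a_t(R)$.

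For the lower bound, take an admissible set $U$ of finite capacity. Let $R_t$ consist of the nodes whose vertex of time $t^-$ is in $U$. These sets are nondecreasing and lie between $S$ and $S'$. In all but $|V|b$ slots, each node has its sending and receiving vertices on the same side of $U$. Each such slot contributes at least $a_t(R_t)$ to the capacity. Now (1) gives (5).

Next, suppose that $x\to_Jx'$. Split $J$ at a multiple of $b$ into $J'$ and $J''$, each of length at least $b$. Put $\theta=|J'|/|J|$ and $y=(1-\theta)x+\theta x'$. For $S\subseteq S'$ we have $x[S]\le x[S']$. Hence, by (3) and (5),
$$x[S]-y[S']\le\theta\big(x[S]-x'[S']\big)\le\theta\,\Gamma_J(S,S')\le\Gamma_{J'}(S,S')+C\sqrt{b|J|}.$$
In the same way,
$$y[S]-x'[S']\le(1-\theta)\Gamma_J(S,S')\le\Gamma_{J''}(S,S')+C\sqrt{b|J|}.$$

The states $z$ with $x\to_{J'}z\to_{J''}x'$ form a nonempty polyhedron. By (3), its constraint matrix depends only on $V$. The vector $y$ is nonnegative and has the correct sum, so Hoffman's bound gives such a $z$ with $\|z-y\|_\infty\le C\sqrt{b|J|}$.

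Divide $(0,T]$ into cells of length $b$, except that the last has length in $[b,2b)$. Bisect recursively at cell boundaries with $\theta\in[1/3,2/3]$, choosing each intermediate state as above. Then join flows on the individual cells.

At cell boundaries, $x(t)$ differs from the linear interpolation between $k\mathbf 1_s$ and $k\mathbf 1_d$ by a sum of tent functions, one for each bisected interval $J$. The tent on $J$ has height $O(\sqrt{b|J|})$ and slope $O(\sqrt{b/|J|})$. Only intervals containing $t$ or $t'$ contribute to the left side of (4), and they form two chains with geometrically decreasing lengths. Their contribution is at most
$$C\sum_J\min\Big\{\sqrt{b|J|},\ |t-t'|\sqrt{b/|J|}\Big\}\le C'\sqrt{b|t-t'|}.$$

Finally, each coordinate of the state changes by at most $|E|$ per slot, and $k/T\le|E|$. This proves (4) directly when $|t-t'|\le b$. Otherwise, round $t$ and $t'$ to cell boundaries, with error $O(b)$. ∎

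**Lemma 4.** *Let $K$ be large enough. If the traffic is regular and $T\in[b,N)$ is feasible, the circuit contains $k$ vertex-disjoint paths from the message to packets received by $d$ in $(0,T]$.*

*Proof.* Take the flow of Lemma 3 and extend it by zero after $T$. By acyclicity, $d$ sends no flow. Fix $v\notin\{s,d\}$. For consecutive active times $u<u'$ and $u\le t<u'$, put
$$Q(t)=x_v(u)-\big(\text{amount sent by }v\text{ in the slots of }(u,u')\big).$$
This is the amount that $v$ must store between its two mixers. We have $0\le Q(t)\le x_v(t)\le Q(t)+|E|b$ and $Q(N-1)=0$. On $[jb,(j+1)b)$, the function $Q$ equals $x_v$ if the corresponding block is fine, and is constant if it is coarse.

For a dyadic interval $I\subsetneq[0,N)$ with dyadic parent $\hat I$, put
$$f_I=\min_IQ-\min_{\hat I}Q\ge0.$$
The sum $\sum_{I\ni t}f_I$ telescopes to $Q(t)$, and $f_I$ is at most the oscillation of $Q$ on $\hat I$.

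If $|I|\ge b$, then (4) gives $f_I\le C\sqrt{b|I|}$. If $|I|<b$, then $f_I\le2|E||I|$ in a fine block and $f_I=0$ in a coarse one. So whenever $f_I>0$, the buffer of $I$ exists and can carry $f_I$.

With these amounts, the net flow from $z_v(u)$ into buffers is $Q(u)-Q(u-1)$, where $Q(-1)=Q(N)=0$. This equals the amount on its received packets minus the amount on its sent packets. We thus have a flow of value $k$ in the circuit with each mixer contracted to a point, where each wire and each packet has capacity one.

By integrality, there is such a flow with values in $\{0,1\}$. It uses equally many inputs and outputs of each mixer. The superconcentrator property joins them by disjoint paths. ∎

### C. Choice of the Fine Blocks

If all blocks are fine, Lemma 2(b) shows that $T_d^*$ is feasible, but the circuit has size of order $k\log\log k$. To reach size $O(k)$, each node must predict where it can enter a nearly minimum cut. The next lemma provides the test.

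**Lemma 5.** *Let $(\chi_j,\xi_j)$, $j\ge1$, be i.i.d. pairs. Suppose that $\chi_j\in\{0,1\}$ has mean $p$, that $\xi_j$ is a bounded integer variable of mean zero, and that $\sigma=\mathbb E[(p-\chi_j)\xi_j]>0$. For positive integers $r,h$, put $m=2^hr$ and*
$$Z=\sum_{r<j\le m}\frac{p-\chi_j}{\sqrt j},\qquad \mathcal H=\{\xi_1+\dots+\xi_j\ge-y\text{ for all }j\le m\}.$$
*For every sufficiently small $\eta>0$ there are $\gamma,C>0$, depending only on $\eta$ and the law of a pair, such that for $\sqrt r\le y\le h\sqrt r$,*
$$\Pr\{Z>\eta h\}\le2^{-\gamma h},\qquad \Pr(\mathcal H)\le\frac{Cy}{\sqrt m},\qquad \Pr(\mathcal H\cap\{Z\le\eta h\})\le 2^{-\gamma h}\frac{Cy}{\sqrt m}.$$
*The second bound holds for all $m,y\ge1$, and also with $-\xi$ in place of $\xi$.*

*Proof.* Since $\sum_{r<j\le m}1/j\le h$, Hoeffding's inequality gives $\Pr\{Z>\eta h\}\le e^{-2\eta^2h}$.

Let $Y_j=y+\|\xi\|_\infty+1+\xi_1+\dots+\xi_j$, frozen as soon as the sum of the $\xi$'s falls below $-y$. Then $Y$ is a martingale, $Y_j\ge1$ and $Y_0\le Cy$.

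For the second bound we may assume $Y_0<\sqrt m$. Let $\tau$ be the first time that $Y$ is frozen or reaches $\sqrt m$. Optional stopping gives
$$\Pr\{Y_\tau\ge\sqrt m\}\le Y_0/\sqrt m,\qquad \operatorname{Var}(\xi)\,\mathbb E\tau\le\mathbb EY_\tau^2\le(\sqrt m+\|\xi\|_\infty)Y_0.$$
On $\mathcal H$, either $Y_\tau\ge\sqrt m$ or $\tau>m$. Markov's inequality proves the bound, and the argument applies equally to $-\xi$.

For the third bound, consider the ranges $(0,r]$ for $i=0$ and $(2^{i-1}r,2^ir]$ for $1\le i\le h$. Let $\omega_i$ be the largest absolute partial sum of the $\xi$'s in range $i$, divided by $\sqrt{2^ir}$. The $\omega_i$ are independent, and $\mathbb Ee^{\omega_i}\le C$ by the maximal form of Hoeffding's inequality. For large $C_1$, the event $\mathcal G=\{\sum_i\omega_i\le C_1h\}$ therefore fails with probability at most $2^{-h}$.

Put $\zeta_i=(2^ir)^{-1/2}\max_{j\le2^ir}Y_j$. Then
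$$\zeta_i\le2^{-i/2}Y_0/\sqrt r+\sum_{i'\le i}2^{(i'-i)/2}\omega_{i'},$$
so $\sum_{i=1}^h\zeta_i\le C_2h$ on $\mathcal G$. By the Cauchy–Schwarz inequality, on $\mathcal G$ we have
$$\sum_{r<j\le m}\frac{\sigma}{Y_{j-1}\sqrt j}\ge\frac\sigma2\sum_{i=1}^h\frac1{\zeta_i}\ge\frac{\sigma h}{2C_2}\ge2\eta h,\tag{6}$$
provided that $\eta\le\sigma/(4C_2)$.

Let $\widetilde\Pr$ be the probability measure with density $Y_m/Y_0$. Under it, the conditional law of pair $j$ is tilted by $Y_j/Y_{j-1}$. The conditional mean of $p-\chi_j$ is thus $\sigma/Y_{j-1}$ as long as $Y$ is not frozen.

Put $\mathcal B=\mathcal H\cap\mathcal G\cap\{Z\le\eta h\}$. By (6), on $\mathcal B$ the sum $Z$ lies at least $\eta h$ below the sum of its conditional means. The Azuma–Hoeffding inequality gives $\widetilde\Pr(\mathcal B)\le e^{-2\eta^2h}$. With $z=\sqrt m\,e^{-\eta^2h}$, we obtain
$$\Pr(\mathcal B\cap\{Y_m\ge z\})\le\frac{Y_0}z\,e^{-2\eta^2h}\le e^{-\eta^2h}\frac{Cy}{\sqrt m}.$$

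A sum of $m/2$ i.i.d. nonconstant integer variables takes any given value with probability $O(m^{-1/2})$. Apply the second bound to the first $m/2$ steps and this fact to the rest. It follows that
$$\Pr(\mathcal H\cap\{Y_m<z\})\le \frac{Cy}{\sqrt m}\cdot\frac z{\sqrt m}.$$
Finally, $\Pr(\mathcal G^c)\le2^{-h}\le2^{-h/2}y/\sqrt m$. The lemma holds with $\gamma=\min\{1/2,\eta^2\}$. ∎

A *probe* consists of sets $S\subset S'$ with $\rho(S)=\rho(S')$, a link $e$ with tail in $S$, and a head $w\in S'\setminus S$ of $e$. Let $\chi_t$ indicate that $w$ receives the packet of $e$ in slot $t$, and put $\xi_t=a_t(S')-a_t(S)$.

The variable $a_t(S')$ does not depend on $\chi_t$. The variable $a_t(S)$ is nondecreasing in $\chi_t$, and strictly increasing when all other heads of $e$ lose the packet. Hence $\sigma>0$, and Lemma 5 applies. Fix $\eta$ and $\gamma$ that work for all the finitely many probes.

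For $0\le j\le|V|$, put $\delta_j=\frac14(1+3/\gamma)^{j-|V|}$, and let $m_j$ be the largest power of two not exceeding $k^{1-\delta_j}$. For $0\le j<|V|$, *scale $j$* has parameters $r=m_{j+1}$, $m=m_j/2$ and $h=\log(m/r)$. Node $v$ declares the following blocks fine.

- **(F1)** Every block containing a slot within $3m_0$ of $0$ or of one of the numbers $k/\rho_d$.
- **(F2)** Every block in $(u,u+r]$, whenever for some scale $u\ge m$ is a multiple of $r$ and
$$\sum_{r<i\le m}\frac{p_{ew}-\chi_{u+1-i}}{\sqrt i}>\eta h\tag{7}$$
for some probe such that $v$ is reachable from $w$ (possibly $v=w$).

Rule (F2) is switched off once it has produced $k/\log k$ fine slots. By (2), the circuit then has size $O(k)$ for every traffic.

A test is skipped if its data are missing. This does not happen for regular traffic: an outcome at $w$ reaches $v$ through headers within $|V|b<r$ slots, and (7) uses only slots up to $u-r$.

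**Lemma 6.** *With these rules, $T_d^*$ is feasible except with probability $O(k^{-\delta_0})$. If $d$ has a unique bottleneck, $T_d^*$ is feasible for every regular traffic.*

*Proof.* Assume regularity and put $T=T_d^*$. We check Lemma 2(b). Take a connected cut of value less than $k+\beta$, and a node $v$ entering at a slot $t$ not covered by (F1). By (1), $2m_0<t<T-2m_0$.

There are fewer than $|V|$ entry times. So for some scale $j$, none of them is at a distance in $(r,2m]$ from $t$. The cut is then a constant set $S$ on $[t-2m,t-r)$ and a constant set $S'$ on $[t+r,t+2m]$, with $v\in S'\setminus S$. By (1), its value is at least
$$\rho_dT+\big(\rho(S)+\rho(S')-2\rho_d\big)m-C\sqrt{bk}.$$
Since $k=\rho_dT+O(\sqrt{bk})$ and $m=\Omega(k^{3/4})$, both $S$ and $S'$ are bottlenecks. This is impossible if the bottleneck is unique, which proves the second assertion.

In general, connectedness gives a path from $s$ to $v$ within $S'$. It leaves $S$ through some link $e$ and head $w$. These form a probe that $v$ tests.

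Let $u$ be the multiple of $r$ with $u<t\le u+r$. For $|u'-u|\le m$, modify the cut to equal $S$ on $(t-2m,u']$ and $S'$ on $(u',t+2m]$. Every modified cut has value at least $k$. For $u'=u$, only slots within distance $r$ of $t$ have changed. By (1), this cut has value at most $k+y$, where $y=C\sqrt{br}$. Subtracting values gives, for all $i\le m$,
$$\xi_u+\xi_{u-1}+\dots+\xi_{u-i+1}\ge-y,\qquad-(\xi_{u+1}+\dots+\xi_{u+i})\ge-y.\tag{8}$$

Thus, if $t$ is not active, either (F2) was switched off, or (8) holds while (7) fails. We bound the probabilities of these two events without conditioning on regularity.

Fix the scale, the probe and $u$. The two walks in (8) are independent. Also $\sqrt r\le y\le h\sqrt r$, because $h=\Theta(\log k)$. By Lemma 5, (8) holds and (7) fails with probability at most $C2^{-\gamma h}br/m$. The sum over the at most $N/r$ values of $u$ is at most
$$Cb\,\frac km\Big(\frac rm\Big)^{\gamma}\le C'b\,k^{\delta_j-\gamma(\delta_{j+1}-\delta_j)}=C'b\,k^{-2\delta_j}.$$
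The numbers of scales and probes are constant.

By the first bound of Lemma 5, positive tests cover $O(k^{1-3\delta_0})$ slots in expectation. Hence (F2) is switched off with probability $O(k^{-3\delta_0}\log k)$. ∎

### D. Long Packets

It remains to choose coefficients that make decoding as cheap as encoding. For $\ell_0=2\cdot3^i$, the cyclotomic polynomial $g=X^{\ell_0}+X^{\ell_0/2}+1$ is irreducible over $\mathbb F_2$, since $2$ is a primitive root modulo $3^{i+1}$. We work in the field $\mathbb F_2[X]/(g)$. Each edge gets a coefficient $X^w$, with the exponents independent and uniform in $\{1,\dots,W\}$. For $W\le\ell_0/2$, an edge costs $O(\ell_0)$ XORs.

The isolation lemma [16] states that, if at most $n$ elements get such weights, a fixed nonempty family of subsets has a unique member of least weight with probability at least $1-n/W$.

**Lemma 7.** *Fix a circuit of size at most $n$, and a set $O$ of $k$ non-message vertices joined to the message by $k$ vertex-disjoint paths. Let $\ell_0\ge(nW)^2$. With probability at least $1-n/W$, the message can be computed from the values on $O$ with $O(n\ell_0)$ XORs.*

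*Proof.* Write the defining equation of every non-message vertex, and move the known values to the right. At a cost of $O(n\ell_0)$ XORs, this gives a square system
$$By\equiv r\pmod g,$$
where $y$ and $r$ are vectors of polynomials of degree less than $\ell_0$. Rows are indexed by the non-message vertices, and columns by the vertices outside $O$. The nonzero entries are $B_{vu}=X^{w_{vu}}$ for edges $u\to v$, and $B_{vv}=1$, for which we put $w_{vv}=0$.

The edges of the paths, with the entries $(v,v)$ for vertices off the paths, form a perfect matching in the support of $B$. A perfect matching is determined by the circuit edges that it uses. So, with probability at least $1-n/W$, there is a unique perfect matching $\pi$ of least weight. Then $\det B$ is nonzero and has degree at most $nW<\ell_0$, and $B$ is invertible modulo $g$.

We first solve without the modulus. For a polynomial vector $r'$, expand $Y=B^{-1}r'$ as a Laurent series in $X$. By Cramer's rule, it has no terms of degree below $-nW$. Writing $[j]$ for the coefficient of $X^j$, row $v$ gives
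$$Y_{\pi(v)}[j]=r'_v[j+w_{v\pi(v)}]+\sum_{u\ne\pi(v):\,B_{vu}\ne0}Y_u[j+w_{v\pi(v)}-w_{vu}].\tag{9}$$

Give the dependence of $\pi(v)$ on $u$ the length $w_{vu}-w_{v\pi(v)}$. Every cycle has positive length, since switching $\pi$ along it gives another perfect matching. Hence no coefficient depends on itself, and every walk has length at least $-nW$. The coefficients of degree less than $\ell_0$ therefore require only coefficients with degrees in $[-nW,\ell_0+nW)$. Recurrence (9) computes them with $O(n\ell_0)$ XORs.

The true solution satisfies $By=r+gq$, where the entries of $q$ have degree less than $W$. The vector $q$ is read from the terms of $By$ of degree at least $\ell_0$. It is thus a linear function of the top $W$ coefficients of the entries of $y$.

Use (9) to compute $\tilde y$, the part of $B^{-1}r$ of degree less than $\ell_0$. The residual $r-B\tilde y$ has terms only in degrees $[\ell_0,\ell_0+W)$. In the field,
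$$y=\tilde y+B^{-1}(r-B\tilde y).$$
Consequently, $q$ is a fixed $\mathbb F_2$-linear function of the residual and of the coefficients of $\tilde y$ whose degrees are negative or at least $\ell_0-W$. This function maps $O(n^2W)$ bits to at most $nW$ bits, so it costs $O(n^3W^2)=O(n\ell_0)$ XORs. A second use of (9), with $r'=r+gq$, yields $y$, which includes the message. ∎

**Theorem 1.** *Fix a network as in Section II and $c\ge1$. There are $\delta>0$, $C$ and $\ell_0=k^{O(1)}$ such that the following holds for all large $k$ and all multiples $\ell$ of $\ell_0$. There is a random binary linear code for packets of $\ell$ bits, whose total cost of encoding and decoding is at most $C$ for every traffic, such that:*

1. *With probability at least $1-k^{-\delta}$, $D_d=T_d^*$ for all $d\ne s$.*
2. *With probability at least $1-k^{-c}$, $D_d\le T_d^*+C\log k$ for all $d\ne s$, and $D_d=T_d^*$ for all $d$ with a unique bottleneck.*

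*There is also such a code of cost at most $C\log\log k$ for which, with probability at least $1-k^{-c}$, $D_d=T_d^*$ for all $d\ne s$.*

*Proof.* Use rules (F1) and (F2), and let $n=O(k)$ bound the size of the circuit. Take $W=\lceil nk^{c+1}\rceil$ and the least admissible $\ell_0\ge(nW)^2$. A packet consists of $\ell/\ell_0$ field elements, all treated alike.

A sink waits until its received packets are joined to the message by $k$ disjoint paths. It chooses the endpoints without regard to the coefficients, and applies Lemma 7 once. The circuit and the endpoints depend only on the traffic, so this step fails with probability at most $k^{-c-1}$. The total number of XORs is $O(n\ell)$.

By Lemmas 1 and 4, it remains to find feasible times. Lemma 6 gives item 1, for any $\delta<\delta_0$, and the claim about unique bottlenecks. For regular traffic, (1) gives
$$M_d(T_d^*+m)\ge k+\rho_dm-C\sqrt{bm}\ge k+\beta$$
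when $m$ is a large constant multiple of $b$. Lemma 2(a) then completes item 2.

For the last assertion, make all blocks fine. Then $n=O(k\log\log k)$ by (2), and Lemma 2(b) applies at $T_d^*$. The larger of the two values of $\ell_0$ serves both codes. ∎

The theorem also controls the mean delay. Take $c=2$, and restart the first code with fresh coefficients every $N$ slots until the message is decoded. The rounds are independent, so
$$\mathbb E[D_d-T_d^*]=O(k^{-\delta}\log k+Nk^{-2})=o(1).$$

### E. Short Packets

Long packets were needed only in Lemma 7. For a single sink, we can instead use the small separators of the circuit, once the source has been given the same structure as the relays.

**Theorem 2.** *Fix a network as in Section II, one sink $d$ and $c\ge1$. For all large $k$, every field $\mathbb F_q$ with $q\ge k^{c+2}$ and every $\ell\ge1$, the delay guarantees of the two codes in Theorem 1 hold for $d$ with scalar linear codes over $\mathbb F_q$. Their encoding costs are $O(1)$ and $O(\log\log k)$ respectively, and their decoding cost is $O(\log^2k)$, counted in field operations.*

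*Proof.* For regular traffic, the times $T$ used in Theorem 1 satisfy $T=k/\rho_d+O(\sqrt{bk})$. By (4), the amount $\Phi(t)$ sent by the source up to slot $t$ satisfies
$$|\Phi(t)-\Phi(t')-\rho_d(t-t')|\le C\sqrt{b|t-t'|}\qquad(t,t'\le T).\tag{10}$$

For a large constant $C_1$, let $T_0$ be the largest multiple of $b$ not exceeding $k/\rho_d-C_1\sqrt{bk}$. Rebuild the source as follows.

- It has a mixer at each multiple of $b$ in $[0,T_0]$. The mixers up to time $u$ take $k-\lceil\rho_d(T_0-u)\rceil$ message packets in total.
- A packet sent in slot $t\le k/\rho_d+C_1\sqrt{bk}$ is an output of the last mixer at or before $t$. Later payloads are zero.
- Each dyadic interval of length $m\ge b$ in $[0,T_0)$ has a buffer of $\kappa(m)$ wires, except that the maximal ones have $\kappa(N)$ wires. We call the latter buffers *wide*.

After time $u<T_0$, the source must store $k-\lceil\rho_d(T_0-u)\rceil-\Phi(u+b-1)$. By (10), this amount lies in $[0,\kappa(N)]$ if first $C_1$ and then $K$ are large. Its oscillation over $m\ge b$ slots is $O(\sqrt{bm})$. On each maximal interval, assign its minimum to the wide buffer and decompose the rest as in Lemma 4. That lemma thus remains valid, as does (2).

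Choose the coefficients independently and uniformly in $\mathbb F_q$. The determinant in Lemma 7 is now a polynomial of degree at most $n$ in them. It is nonzero because distinct perfect matchings give distinct monomials. By the Schwartz–Zippel lemma, it vanishes with probability at most $n/q=o(k^{-c})$. This proves the claims on delay and encoding.

For decoding, take as variables the message packets, the transmitted packets and the buffer contents. Each mixer that feeds the sink imposes equations. They express its outputs through its inputs, and fix those outputs that the sink has received. This system has a unique solution.

For a dyadic interval $I=[u,u+m)$ with $m\ge b$, its *cluster* consists of these mixers with times in $(u,u+m)$. Its *boundary* consists of the variables shared with mixers outside the cluster. If $m=b$, let $\mathcal W_I$ be the set of all variables of the cluster. If $m>b$, let $\mathcal W_I$ consist of the boundaries of the two halves and the variables of the mixers at the midpoint.

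The boundary values that extend to a solution within the cluster form an affine space $\{z:H_Iz=\sigma_I\}$. Here $H_I$ has full row rank and does not depend on the payloads. This space is the projection of the solution set of a local system of $O(|\mathcal W_I|)$ equations on $\mathcal W_I$. For $m>b$, that system consists of the conditions for the two halves and the equations of the midpoint mixers. Hence $\sigma_I$ is a fixed linear function of its right-hand side. An upward pass computes each $\sigma_I$ with $O(|\mathcal W_I|^2)$ packet operations.

At the top, add the mixers at times $0$ and $N$, and solve for the $O(\sqrt{bk})$ variables involved. Then pass downward. Given the true boundary values of $I$, every solution of its local system extends to a global solution. The local solution is therefore unique, and it too costs $O(|\mathcal W_I|^2)$ packet operations.

Call a variable *exceptional* if it belongs to a wide buffer or is a packet produced by the last source mixer. Apart from these, $|\mathcal W_I|$ is $O(b\log b)$ for $m=b$ and $O(\sqrt{bm})$ for $m>b$. Indeed, in the second case only $O(1)$ buffers of each length below $m$, and $O(b)$ packets, are involved.

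For a fixed $m$, exceptional variables occur $O(\sqrt{bk})$ times in all the sets $\mathcal W_I$ together. To see this, note that each packet meets at most $|V|$ mixers. The wide buffers follow the binary expansion of $T_0$, so only $O(1)$ of them meet a midpoint mixer or leave a half-cluster at this level.

Thus $\sum_I|\mathcal W_I|^2$ is $O(bk)$ at each level $m>b$, and $O(bk\log^2b)$ at level $b$. The total is $O(k\log^2k)$. ∎

## IV. Lower Bound over Line Networks

Consider a line $v_0,\dots,v_L$ with sink $v_L$, and drop the subscript $d$. Link $i$ has parameter $p_i\in(0,1)$ and delivers $A_i(J)$ packets in an interval $J$. Put
$$M_{ij}(t,t']=\min_{t=u_{i-1}\le u_i\le\dots\le u_j=t'}\ \sum_{l=i}^jA_l(u_{l-1},u_l].$$

Replacing each separating set by its longest initial segment does not increase the value of a cut, so $M(T)=M_{1L}(0,T]$. By Lemma 1, once the receptions of $v_i$ up to $t$ are fixed, those of $v_j$ up to $t'$ take at most $|\Sigma|^{\ell M_{ij}(t,t']}$ values.

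Suppose that $p=\min_ip_i$ is attained at least twice, and let $\nu<\mu$ be the last two links attaining it. We study the node $v_{\mu-1}$. Let $\mathcal U$ consist of the code and the traffic on the links before $\mu$. It determines the operations of this node. Put $F(t)=M_{1,\mu-1}(0,t]$, and keep $N$ and $b$ from Section III, with $c=1$.

Let $\Lambda=\lceil2/p\rceil$. A *window* consists of a power of two $m\in[(\log k)^{1/3},(\log k)^{2/3}]$ and an odd multiple $t_2\in[k/4,k/2]$ of $m$. Put $t_1=t_2-\Lambda m$ and $t_3=t_2+m$. Define
$$\varphi(r)=\sum_{i<\mu}\ \max_{J\subseteq(t_1-r,\,t_1+r]\cap(0,N]}\big|A_i(J)-p_i|J|\big|,$$
where $J$ ranges over intervals. Let $r_j=2^jr_0$, with $r_0$ a large constant multiple of $b$. The window is *good* if:

- **(G1)** $|A_i(J)-p_i|J||\le\sqrt{b|J|}$ for all $i<\mu$ and all intervals $J\subseteq(0,N]$.
- **(G2)** $\sum_{j:\,r_j\le4N}\varphi(r_j)^2/r_j\le C\log k$.
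- **(G3)** $M_{1,\mu-1}(t_1,t_2]\ge m$ and $A_{\mu-1}(t_2,t_3]\le(1+p_{\mu-1})m/2$.

Goodness is determined by $\mathcal U$. Conditions (G1) and (G3) hold with probability tending to one. Doob's inequality gives $\mathbb E\varphi(r)^2=O(r)$, so Markov's inequality handles (G2) when $C$ is large. Each window is therefore good with probability at least $1/2$.

**Lemma 8.** *Given any $\mathcal U$ for which a window is good, the following event has probability at least $k^{-C}$: link $\mu$ delivers nothing in $(t_1,t_2]$, and*
$$F(t_1)+m+M_{\mu L}(t_3,T^*]\le k.\tag{11}$$

*Proof.* Splitting a cut at $t_1$ gives
$$F(t_1+r)-F(t_1)\ge M_{1,\mu-1}(t_1,t_1+r]\ge pr-\varphi(r).\tag{12}$$
In the other direction,
$$F(t_1)-F(t_1-r)\le\min\{r,\ pr+\varphi(r)+C_3b\}.\tag{13}$$

The bound $r$ is immediate. For the second bound, take an optimal cut for $F(t_1-r)$, and keep it on link $\nu$ until $t_1$ instead of letting it move on. Suppose that the original cut spent $l$ slots on links after $\nu$. Their parameters are at least some $p'>p$. By (G1), replacing that part increases the value by at most $C\sqrt{bl}-(p'-p)l\le C_3b$. The last $r$ slots add at most $pr+\varphi(r)$.

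Require link $\mu$ to deliver every packet in $(t_1-r_0,t_1]\cup(t_2,t_3]$, and no other packet in $(t_1,t_1+r_0]$. This has probability $k^{-O(1)}$. Require also that the two walks
$$A_\mu(t_1-r,t_1]-pr\qquad\text{and}\qquad pr-A_\mu(t_1,t_1+r]$$
stay at least $\varphi(r)+C_3b$ for $r_0\le r\le N$. For convenience, link $\mu$ is extended independently to nonpositive slots. By (12), (13) and (G3), these requirements imply that
$$t_1\text{ minimizes }F(t)-A_\mu(0,t]\text{ over }0\le t\le N.\tag{14}$$

To estimate their probability, put $H_j=\varphi(r_{j+1})+C_3b+\sqrt{r_j}$. By (G1), all ratios $H_j/r_j$ are as small as we wish when $r_0/b$ is large. In particular, both walks are at least $H_0$ at $r_0$.

It suffices that, on each range $(r_j,r_{j+1}]$, the increment of each walk never falls below $-\sqrt{r_j}$ and ends at least at $H_{j+1}$. The first event has probability at least $3/4$, by Kolmogorov's inequality. The second has probability at least $\exp(-C(1+H_{j+1}^2/r_j))$, by the standard lower bound on binomial tails. Both events are increasing in the steps of the walk, so Harris's inequality bounds their intersection below by the product. The ranges and the two walks are independent. By (G2), the overall product is $k^{-O(1)}$.

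Discard the event that $|A_i(J)-p_i|J||>k^{2/3}$ for some link and some $J\subseteq(0,N]$. Its conditional probability is $e^{-\Omega(k^{1/3})}$. Then $k\le T^*\le N$. Also $M(T^*)=k$, since $M$ grows by at most one per slot.

Let an optimal cut at $T^*$ use link $\mu$ on $(t,u]$. We have $u\ge t_3$. Otherwise the cut spends at least $k/3$ slots on strictly better links, and its value exceeds $A_\mu(0,T^*]$. By (14), changing the entry time from $t$ to $t_1$, with an optimal cut before it, does not increase the value. The resulting value is at least the left side of (11). ∎

**Theorem 3.** *Fix a line network with parameters in $(0,1)$ whose minimum is attained at least twice. There are $c_0,c_1>0$ such that the following holds for all large $k$, every alphabet and every $\ell$. Every code as in Section II, linear or not, with expected cost at most $c_1\log\log k$ satisfies*
$$\Pr\{D>T^*+\Delta\}\ge k^{-c_0}(1-p_L)^\Delta\qquad\text{for all integers }\Delta\ge0.$$

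*Proof.* A *read* is a use of a stored symbol by $v_{\mu-1}$, either as an operand or as a transmitted symbol. Its *birth* is the slot in which that symbol was received or computed. If the node performs $P$ operations in the first $k$ slots, it makes at most $2P+k\ell$ reads in them.

For a window, let $R$ count the reads born in $(t_1,t_2]$ and made in $(t_2,t_3]$. Call the window *deficient* if $R<(1-p_{\mu-1})m\ell/2$.

Suppose that $\mathcal U$ has a good deficient window, and that the event of Lemma 8 occurs. The receptions of $v_\mu$ up to $t_3$ are determined by three things: the receptions of $v_{\mu-1}$ up to $t_1$, the $R$ symbols just counted, and the receptions of $v_{\mu-1}$ in $(t_2,t_3]$. The number of possible observations of the sink at $T^*$ is thus at most $|\Sigma|$ raised to the power
$$\ell F(t_1)+R+\ell A_{\mu-1}(t_2,t_3]+\ell M_{\mu L}(t_3,T^*].$$
By (G3) and (11), this exponent is less than $k\ell$, so the sink cannot decode.

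Given $\mathcal U$, the event of Lemma 8 is determined at the stopping time $T^*$. With conditional probability $(1-p_L)^\Delta$, the sink receives nothing in the next $\Delta$ slots. The theorem follows if a good deficient window exists with probability at least $1/4$.

Otherwise, each window is good and not deficient with probability at least $1/4$, so $\mathbb ER=\Omega(m\ell)$. There are $\Omega(k/m)$ windows for each of $\Omega(\log\log k)$ values of $m$. Hence
$$\mathbb E\sum_{\text{windows}}R=\Omega(k\ell\log\log k).\tag{15}$$

A read born at $u$ and made at $u'$ is counted at most once for each $m$, and only if $u'-u<(\Lambda+1)m$. If it is counted for both $m$ and some $m'>m$, then $[u,u')$ contains two distinct multiples of $m$, so $m<u'-u$. Each read is therefore counted at most $2+\log(\Lambda+1)$ times. Now (15) gives $\mathbb EP=\Omega(k\ell\log\log k)$, a contradiction when $c_1$ is small. ∎

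## V. Discussion

### A. Comparison with Dense and Chunked Codes

Table I compares the guarantees over a fixed line with $p=\min_ip_i$. The failure probability is $k^{-c}$ unless stated otherwise. By (1), $T^*=k/p+O(\sqrt{k\log k})$ at this reliability.

**Table I. Cost and coding delay over a fixed line network**

| Code | Encoding cost | Decoding cost | Bound on the coding delay |
|---|---|---|---|
| Binary dense [1] | $O(k)$ | $O(k)$ | $k/p+O(k^{2/3}\log^{1/3}k)$ |
| Dense, large field [3] | $O(k)$ | $O(k)$ | $T^*$ |
| Chunked, $\alpha=\omega(\log k)$ [1] | $O(\alpha)$ | $O(\alpha)$ | $k/p+O(k(\log k/\alpha)^{1/3})$ |
| Precoded chunked, fixed gap $\gamma_o$ [1] | $O(1)$ | $O(1)$ | $(1+\gamma_o)k/p$ |
| Theorem 1, long packets | $O(1)$ | $O(1)$ | $T^*+O(\log k)$; exactly $T^*$ with failure probability $k^{-\delta}$ |
| Theorem 1, long packets | $O(\log\log k)$ | $O(\log\log k)$ | $T^*$ |
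| Theorem 2, large field | $O(1)$ | $O(\log^2k)$ | $T^*+O(\log k)$; exactly $T^*$ with failure probability $k^{-\delta}$ |

For long packets over a line with at least two worst links, Theorems 1 and 3 match. At failure probability $k^{-c}$ with $c>c_0$, the least cost of attaining $T^*$ is $\Theta(\log\log k)$, and the least excess delay at constant cost is $\Theta(\log k)$. At failure probability $k^{-\delta}$, or with a unique worst link, constant cost attains $T^*$ itself. Ties between worst links, which complicate the delay analysis in [1] and [10], thus also change the amount of computation that is required.

### B. Scope of the Results

The packet length in Theorem 1 is large: the first code has $\ell_0=O(k^{2c+6})$. Theorem 2 allows payloads of $O(\log k)$ bits, but its headers still have $O(k)$ bits, and its decoding cost is not constant. All costs are averaged over the transmission and are not bounds for each slot.

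The constants depend on the network, so we make no claim for networks that grow with $k$. Poisson transmissions are not treated. Whether short packets permit constant decoding cost at the min-cut delay remains open.
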